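# The Optimal Exponent for Converting Probabilistic Circuits into Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

A probabilistic circuit (PC) may reuse its subcircuits, whereas a tree-structured PC may not. Yin and Zhao showed that every polynomial-size PC on $n$ variables has an equivalent tree of size $n^{O(\log n)}$ and depth $O(\log n)$, and asked whether deeper trees can be smaller. We determine the constant in the exponent. For fixed $c\ge1$, every smooth and decomposable PC of size $n^c$ has an equivalent tree of size $n^{(c-1/2)\log_2 n+O(1)}$ and depth at most $2\log_2 n+6$. The classical simulation of circuits by formulas has $c$ in place of $c-1/2$. Conversely, some deterministic, structured-decomposable PC of size $n^c$ requires trees of size $n^{(c-1/2)\log_2 n-O(\log\log n)}$. This holds at every depth, and even for approximation within total variation distance $1-1/n$. Both bounds extend to all circuit sizes $n\le s\le 2^n$, and they agree up to a factor polynomial in $s$ once $s\ge n^{\log\log n}$.

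## 1 Introduction

Probabilistic circuits, or sum-product networks [9], describe a distribution by a directed acyclic graph (DAG) of mixtures and products. Under two structural conditions, smoothness and decomposability, any marginal probability can be computed in one pass over the graph. The size of the circuit therefore controls the cost of inference.

Many structure learning methods, such as that of Gens and Domingos [2], produce trees, so it matters how much is lost by forbidding shared subcircuits. Yin and Zhao [14] proved that a PC of size $\mathrm{poly}(n)$ has an equivalent tree of size $n^{O(\log n)}$. They also gave a lower bound of $n^{\omega(1)}$ for trees of depth $o(\log n)$. Results on arithmetic formulas, recalled in Section 1.2, show that the exponent must in general have order $\log n$. They leave its constant open, and any change in that constant changes the size by a super-polynomial factor. This paper finds the constant.

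### 1.1 Our Contributions

We prove an upper bound and a matching lower bound. All logarithms have base two.

**An Upper Bound.** Section 3 gives a conversion from DAGs to trees that is smaller than the classical bound of roughly $s^{\log n}$ by a factor of about $n^{(\log n)/2}$.

**Theorem 1.1 (Informal).** *A PC of size $s\ge n$ on $n$ variables has an equivalent tree of depth $O(\log n)$ and size $s^{O(1)}(s/\sqrt n)^{\log n}$.*

For circuits of nearly linear size, this is about the square root of the classical bound. The usual conversion sums over a product node that splits the variables evenly, and pays a factor $s$ at each of $\log n$ levels. In a decomposable circuit, the resulting pieces also use disjoint sets of product nodes. We balance one quantity that counts both variables and product nodes, so that level $j$ costs only $O(s/2^j)$.

**A Lower Bound.** Section 4 shows that neither extra depth nor approximation improves the leading term of the exponent.

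**Theorem 1.2 (Informal).** *For $n\le s\le \mathrm{poly}(n)$, some PC of size at most $s$ on at most $n$ variables has the following property. Every tree-structured PC within total variation distance $1-1/n$ of it has size at least $(s/\sqrt n)^{\log n}\,n^{-O(\log\log n)}$.*

We associate a distribution on Boolean variables with every graph $G$, and show that trees approximating it need about $2^{\mathrm{td}(G)}$ leaves, where $\mathrm{td}$ is treedepth. We then take $G$ to be a binary tree of well-connected blocks, with about $\log s-j$ vertices in each block at depth $j$. A DAG pays the sum of the numbers of states of all blocks. A tree must pay essentially their product along a root-to-leaf path.

### 1.2 More Related Work

Hyafil [5] gave the first quasi-polynomial simulation of arithmetic circuits by formulas. As presented by Hrubeš and Yehudayoff [4, Lemma 14], it gives size roughly $s^{\log n}$ in degree $n$. We know of no earlier bound with a smaller leading constant. Yin and Zhao use the depth reductions of Valiant, Skyum, Berkowitz and Rackoff [13] and of Raz and Yehudayoff [11]. Our splitting lemma is the frontier decomposition of these papers, applied with a different measure and with any number of holes. The idea of stopping at $\log s$ variables comes from Kumar, Oliveira and Saptharishi [7], who obtain size $s^{O(\Delta(n/\log s)^{1/\Delta})}$ at product-depth $\Delta$. Zhang, Wang, Arenas and Van den Broeck [15] reduce the depth of structured PCs, with a DAG as output.

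Lower bounds of the form $n^{\Omega(\log n)}$ are known for monotone formulas [12], multilinear formulas [10] and homogeneous multilinear formulas [4]. The last of these already applies to tree PCs: take the uniform distribution on strings of weight $n/2$ and set the negative indicators to one. We therefore make no claim to the order $n^{\Theta(\log n)}$. Our contribution is the sharp exponent, together with its stability under approximation.

The closest precedent for our lower bound is due to Komarath, Pandey and Rahul [6]. They show that treedepth determines the monotone formula size of the homomorphism polynomials of a fixed pattern graph. Theorem 4.2 is an analogue for growing graphs, Boolean variables and approximate representation. It starts from the standard expansion of a formula as a short sum of products, as in [4].

## 2 Preliminaries

**Notation.** Throughout, $2\le n\le s\le 2^n$, and
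$$\sigma=\log s,\qquad \mu=\log(n/\sigma),\qquad \Lambda=\sigma\mu-\mu^2/2 .$$
Thus $0\le\mu\le\log n\le\sigma$. The function $x\mapsto\sigma x-x^2/2$ increases on $[0,\sigma]$, so $2^\Lambda\le(s/\sqrt n)^{\log n}$. Implied constants are absolute, except that they may depend on $c$ when $s=n^c$. The total variation distance is $d_{\rm TV}(P,Q)=1-\sum_x\min\{P(x),Q(x)\}$.

**Probabilistic Circuits.** A PC is a rooted DAG. Each leaf is an indicator $x$ or $\bar x$ of a Boolean variable $X$. Each other node is a product, or a sum with positive weights on its outgoing edges. A node $v$ computes a polynomial $f_v$, and $\mathrm{scope}(v)$ is the set of variables that occur below it. The distribution of a PC is obtained by normalizing the function at its root. Size counts nodes and edges, and depth is the length of a longest directed path.

**Definition 2.1 (Decomposability and Smoothness).** A PC is *decomposable* if the children of each product node have pairwise disjoint scopes. It is *smooth* if the children of each sum node have equal scopes.

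As in [14], all PCs have both properties. A *tree PC* is one in which every node has at most one parent. Two PCs are *equivalent* if their roots compute the same polynomial. A PC is *deterministic* if, on every assignment, each sum node has at most one nonzero child. It is *structured-decomposable* if all products split their scopes according to one fixed binary tree on the variables.

Let $T(n,s)$ be the least number such that every PC with at most $n$ variables and size at most $s$ has an equivalent tree PC of size at most $T(n,s)$.

**Partial Parse Trees.** We use parse trees that may stop early.

**Definition 2.2 (Partial Parse Tree).** A *partial parse tree* rooted at a node $u$ is one of the following:

- the node $u$ alone, marked as a *hole*;
- if $u$ is a leaf, the node $u$ alone, unmarked;
- if $u$ is a sum, the node $u$ joined to a partial parse tree rooted at one child;
- if $u$ is a product, the node $u$ joined to a partial parse tree rooted at each child.

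Its *type* is $(u,H)$, where $H$ is its set of holes. Its *value* is the product of its edge weights and the indicators at its unmarked leaves.

By decomposability, two nodes of such a tree have disjoint scopes unless one lies below the other. Hence no node occurs twice, and the holes have pairwise disjoint scopes.

We call a pair $\alpha=(u,H)$ a type only if some partial parse tree has that type. Let $f_\alpha$ be the sum of the values of all trees of type $\alpha$, and put
$$\mathrm{var}(\alpha)=\mathrm{scope}(u)\setminus\bigcup_{v\in H}\mathrm{scope}(v).$$
By smoothness, each monomial of $f_\alpha$ consists of exactly one indicator for each variable in $\mathrm{var}(\alpha)$. If that set is empty, $f_\alpha$ is a positive constant. We have $f_{(u,\emptyset)}=f_u$, and $f_{(u,\{v\})}$ is the partial derivative $\partial_vf_u$ of [11, 14].

**Treedepth.** The graphs in Section 4 are simple and undirected.

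**Definition 2.3 (Treedepth).** The empty graph has treedepth zero. A nonempty connected graph has $\mathrm{td}(G)=1+\min_v\mathrm{td}(G-v)$. The treedepth of any other graph is the maximum over its components.

We use two standard facts [8]. Treedepth does not increase on passing to a subgraph, and $\mathrm{td}(G)\le|S|+\mathrm{td}(G-S)$ for every vertex set $S$.

## 3 A Sharp Upper Bound

**Theorem 3.1.** *Every PC with at most $n$ variables and size at most $s$ has an equivalent tree PC of size $2^{\Lambda+O(\sigma)}$ and depth at most $2\mu+6$.*

First replace each product with $k\ge2$ children by $k-1$ binary products. Replace each product with one child by a sum of weight one. The circuit now has at most $s$ product nodes, all binary.

### 3.1 Balancing Variables and Product Nodes Together

**Definition 3.2 (Mass).** For a node $v$, let
$$\omega(v)=\bigl|\{\text{product nodes }g:\mathrm{scope}(g)\subseteq\mathrm{scope}(v)\}\bigr|+\frac sn\,|\mathrm{scope}(v)|.$$
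The *mass* of a type $\alpha=(u,H)$ is $W(\alpha)=\omega(u)-\sum_{v\in H}\omega(v)$.

The first lemma says that mass bounds both the number of product nodes and the number of variables. The second says that mass can be halved. Both are proved in Appendix A.

**Lemma 3.3.** *Let $p(\alpha)$ be the number of product nodes that occur unmarked in at least one tree of type $\alpha$. Then $W(\alpha)\ge p(\alpha)+\frac sn|\mathrm{var}(\alpha)|$.*

**Lemma 3.4.** *Suppose $|\mathrm{var}(\alpha)|\ge2$. There are a set $Z$ of at most $W(\alpha)$ product nodes and types $\alpha_{g,0},\alpha_{g,1},\alpha_{g,2}$ for $g\in Z$ such that*
$$f_\alpha=\sum_{g\in Z}f_{\alpha_{g,0}}\,f_{\alpha_{g,1}}\,f_{\alpha_{g,2}}.\tag{1}$$
*For each $g$, the three sets $\mathrm{var}(\alpha_{g,i})$ are disjoint with union $\mathrm{var}(\alpha)$, and each $W(\alpha_{g,i})$ is at most $W(\alpha)/2$.*

### 3.2 Construction of the Tree

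**Algorithm 1: $\mathrm{Tree}(\alpha)$, for a type with $\mathrm{var}(\alpha)\neq\emptyset$.**

1. If $|\mathrm{var}(\alpha)|\le\sigma$, return $f_\alpha$ written as a weighted sum of monomials.
2. Otherwise apply Lemma 3.4, and return a sum node with one product child for each $g\in Z$.
   - The children of that product are fresh copies of $\mathrm{Tree}(\alpha_{g,i})$, for those $i$ with $\mathrm{var}(\alpha_{g,i})\ne\emptyset$.
   - The remaining factors in (1) are constants. Their product is the weight of the edge from the sum node.

*Proof of Theorem 3.1.* Since $\sigma\ge1$, Lemma 3.4 applies whenever step 2 is reached. Run the algorithm on $(\text{root},\emptyset)$, which has mass at most $2s$. A call at recursion depth $j$ has mass at most $2s/2^j$, and so has at most $2n/2^j$ variables by Lemma 3.3. Step 2 is therefore used only at depths $j<J$, where $J=\lceil\mu\rceil+1$. The output has depth at most $2J+2\le2\mu+6$.

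By induction and Lemma 3.4, $\mathrm{Tree}(\alpha)$ is a smooth and decomposable tree with scope $\mathrm{var}(\alpha)$ that computes $f_\alpha$.

Step 1 creates at most $\sigma2^\sigma=\sigma s$ leaves. Step 2 at depth $j$ makes at most $6s/2^j$ calls, and this bound is at least one for $j<J$. The number of leaves is thus at most
$$\sigma s\prod_{j=0}^{J-1}\frac{6s}{2^j}=\sigma s\,6^J\,2^{\sigma J-J(J-1)/2}\le2^{\Lambda+O(\sigma)},$$
where we used $\mu+1\le J\le\mu+2$ and $\mu\le\sigma$. The size is at most $2(2\mu+7)$ times the number of leaves. ∎

**Remark 3.5.** The proof uses $s\ge n$ only as a bound on the number of binary product nodes. Sum nodes and their edges are free, which matters for circuits with dense mixture layers.

## 4 An Unconditional Lower Bound

**Theorem 4.1.** *There is a deterministic, structured-decomposable PC with at most $n$ variables and size at most $s$ whose distribution $P$ has the following property. Let $0<\varepsilon\le1$, and let $Q$ be the distribution of a tree PC of any depth on the same variables. If $d_{\rm TV}(P,Q)\le1-\varepsilon$, then the tree has at least*
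$$\varepsilon^4\,2^{\Lambda-O(\sigma+\mu\log\sigma)}$$
*leaves.*

We first bound tree size from below in terms of treedepth, and then construct a suitable graph. The lemmas and propositions of this section are proved in Appendix B.

### 4.1 From Tree Size to Treedepth

For a graph $G=(V,E)$, let $\mathbf X$ consist of a Boolean variable $X_v$ for each vertex and $X_{uv}$ for each edge. Let $P_G$ be uniform on the $2^{|V|}$ assignments that satisfy
$$X_{uv}=X_u\oplus X_v\qquad\text{for all }uv\in E.\tag{2}$$

**Theorem 4.2.** *If a tree PC over $\mathbf X$ has $\ell$ leaves and its distribution $Q$ satisfies $d_{\rm TV}(P_G,Q)\le1-\varepsilon$, then $\ell\ge\varepsilon^4\,2^{\mathrm{td}(G)-1}$.*

For $A\subseteq\mathbf X$, define
$$U(A)=\{v\in V:\ X_v\in A,\text{ and for every neighbor }u\text{ of }v,\ X_u\in A\text{ or }X_{uv}\in A\}.$$
For a partition $\mathcal A$ of $\mathbf X$, let $R(\mathcal A)=V\setminus\bigcup_{A\in\mathcal A}U(A)$. Thus $v\in R(\mathcal A)$ exactly when a single equation (2) recovers $X_v$ from variables outside its own part.

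**Lemma 4.3.** *The distribution of a tree PC over $\mathbf X$ with $\ell$ leaves is a mixture of at most $\ell$ distributions. Each of them is a product over the parts of some partition $\mathcal A$ with $|R(\mathcal A)|\ge\mathrm{td}(G)-1$.*

**Lemma 4.4.** *If a distribution $Q$ is a product over the parts of $\mathcal A$, then*
$$\sum_xP_G(x)^{1/4}Q(x)^{3/4}\le2^{-|R(\mathcal A)|/4}.$$

*Proof of Theorem 4.2.* Write $Q=\sum_r\lambda_rQ_r$ as in Lemma 4.3. We have $\min\{a,b\}\le a^{1/4}b^{3/4}$ for $a,b\ge0$, and the function $y\mapsto y^{3/4}$ is subadditive and concave. With Lemma 4.4, these facts give
$$\varepsilon\le\sum_xP_G(x)^{1/4}Q(x)^{3/4}\le\sum_r\lambda_r^{3/4}\sum_xP_G(x)^{1/4}Q_r(x)^{3/4}\le\ell^{1/4}\,2^{-(\mathrm{td}(G)-1)/4}.\qquad∎$$

### 4.2 Construction of the Hard Graph

The blocks of our graph are sparse expanders, obtained by a standard counting argument.

**Lemma 4.5.** *For every integer $q\ge1$ and real $k\ge1$, there is a graph on $q$ vertices with at most $3qk^2$ edges in which any two disjoint sets of size at least $q/k$ are joined by an edge.*

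Fix integers $L\ge1$ and $q\ge L+10$. For $0\le j\le L$, put
$$q_j=q-j,\qquad k_j=30\cdot2^{(L-j)/4},\qquad\eta_j=q_j/k_j.$$
The graph $G_{q,L}$ has one block for each binary string $t$ of length at most $L$.

- If $|t|=j$, the block has vertex set $K_t=\{(t,1),\dots,(t,q_j)\}$. It carries a graph from Lemma 4.5 with parameters $q_j$ and $k_j$.
- If $|t|=j<L$, then $(t,i)$ is also joined to $(t0,i)$ and $(t1,i)$ for every $i\le q_{j+1}$.

We write $V_t$ for the union of the blocks $K_z$ over all $z$ that have $t$ as a prefix.

**Proposition 4.6.** *The distribution $P_{G_{q,L}}$ has $O(q2^L)$ variables. It is the distribution of a deterministic, structured-decomposable PC of size $O(q^32^q)$.*

**Proposition 4.7.** *We have $\mathrm{td}(G_{q,L})\ge qL-L^2/2-4q$.*

*Proof of Theorem 4.1.* If $\mu$ is bounded by an absolute constant, then $\Lambda=O(\sigma)$ and a single leaf proves the statement. So assume that $\mu$, and hence $\sigma$, is sufficiently large.

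Choose a constant $b\ge0$ such that both implied constants in Proposition 4.6 are at most $2^b$. Set
$$q=\lfloor\sigma-3\log\sigma-b\rfloor,\qquad L=\min\{\lfloor\mu-b\rfloor,\ q-10\}.$$
Then $L\ge1$. The circuit for $P=P_{G_{q,L}}$ has at most $2^b\sigma2^{\mu-b}=n$ variables and size at most $2^b\sigma^32^q\le s$. Since $L\le\mu$, Proposition 4.7 gives
$$\mathrm{td}(G_{q,L})\ge\Lambda-\sigma(\mu-L)-O(\sigma+\mu\log\sigma).$$

If $L=\lfloor\mu-b\rfloor$, then $\sigma(\mu-L)=O(\sigma)$. Otherwise $L=q-10\le\mu$. In that case $\sigma=O(\mu)$ and $\mu-L\le\sigma-q+10=O(\log\sigma)$, so $\sigma(\mu-L)=O(\mu\log\sigma)$. In both cases Theorem 4.2 gives the stated bound. ∎

The hard circuit becomes fully explicit if every block is a clique. It then has $O(q^22^L)$ variables, so $\mu-b$ must be replaced by $\mu-\log\sigma-b$ in the choice of $L$. The error term becomes $O(\sigma\log\sigma)$, which has the same order as before when $s=\mathrm{poly}(n)$.

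**Corollary 4.8.** *We have $\Lambda-O(\sigma+\mu\log\sigma)\le\log T(n,s)\le\Lambda+O(\sigma)$. In particular, as $n\to\infty$:*

1. *For fixed $c\ge1$, $\ \log T(n,n^c)=(c-\tfrac12)\log^2n\pm O(\log n\log\log n)$.*
2. *If $n\le s\le2^{o(n)}$, then $\log T(n,s)=(1+o(1))\Lambda$.*
3. *If $n^{\log\log n}\le s\le2^n$, then $T(n,s)=2^{\Lambda}s^{\pm O(1)}$.*

*Proof.* Combine Theorem 3.1 with Theorem 4.1 for $\varepsilon=1$. In case 1, $\mu=\log n-\log\log n-\log c$. In case 2, $\mu$ and $\sigma$ tend to infinity and $\Lambda\ge\sigma\mu/2$. In case 3, $\sigma/\log\sigma\ge\frac12\log n$, so $\mu\log\sigma\le2\sigma$. ∎

## 5 Conclusion

The worst-case cost of turning a PC of size $n^c$ into a tree is $n^{(c-1/2+o(1))\log n}$. Trees of logarithmic depth attain this bound, and neither greater depth nor coarse approximation lowers the leading constant. This answers the closing question of Yin and Zhao to first order in the exponent.

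Two questions remain. For polynomial-size circuits our bounds still differ by a factor $n^{O(\log\log n)}$. Also, the lower bound relies on nonnegative weights, and we do not know whether trees with negative weights achieve a smaller constant.

## A Missing Proofs in Section 3

### A.1 Proof of Lemma 3.3

Let $\alpha=(u,H)$. The scopes of the holes are disjoint subsets of $\mathrm{scope}(u)$. Hence $W(\alpha)-\frac sn|\mathrm{var}(\alpha)|$ counts the product nodes whose scope is contained in $\mathrm{scope}(u)$ but not in the scope of any hole.

Let $g$ be an unmarked product node in a tree of type $\alpha$, and let $v\in H$. If $v$ lies below $g$, then $\mathrm{scope}(v)\subsetneq\mathrm{scope}(g)$, because $g$ has two children with disjoint nonempty scopes. Otherwise the scopes of $v$ and $g$ are disjoint. So $g$ is counted. ∎

### A.2 Proof of Lemma 3.4

Let $\alpha=(u,H)$ and $W=W(\alpha)$. By Lemma 3.3, $W\ge2s/n>0$.

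Suppose a node $g$ occurs in a tree $\tau$ of type $\alpha$. A hole outside the subtree of $\tau$ at $g$ has scope disjoint from $\mathrm{scope}(g)$. The holes of that subtree are therefore exactly
$$H_g=\{v\in H:\mathrm{scope}(v)\subseteq\mathrm{scope}(g)\},$$
a set that does not depend on $\tau$. Put $W_g=W(g,H_g)$, which is nonnegative by Lemma 3.3. The definition of mass gives the following for the nodes of $\tau$:

- The root has $W_u=W$, and each hole has $W_g=0$.
- An unmarked leaf has $W_g=s/n\le W/2$.
- An unmarked sum node has the same value of $W_g$ as its child, by smoothness.
- An unmarked product node with children $g_1,g_2$ has $H_g=H_{g_1}\sqcup H_{g_2}$ and $\omega(g)\ge\omega(g_1)+\omega(g_2)$. Hence $W_g\ge W_{g_1}+W_{g_2}$.

It follows that the nodes of $\tau$ with $W_g>W/2$ form a path from the root, and that this path ends at an unmarked product node.

Let $Z$ be the set of product nodes $g$ that occur unmarked in some tree of type $\alpha$ and satisfy
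$$W_g>W/2\ge\max\{W_{g_1},W_{g_2}\}.$$
Every tree of type $\alpha$ contains exactly one node of $Z$, namely the end of its path. By Lemma 3.3, $|Z|\le W$. For $g\in Z$, define
$$\alpha_{g,0}=\bigl(u,(H\setminus H_g)\cup\{g\}\bigr),\qquad\alpha_{g,1}=(g_1,H_{g_1}),\qquad\alpha_{g,2}=(g_2,H_{g_2}).$$

Given a tree of type $\alpha$ that contains $g$, detach the two subtrees below $g$ and mark $g$ as a hole. This yields three trees of the displayed types. Conversely, any three trees of these types glue at $g$ into a tree of type $\alpha$ that contains $g$. The two operations are inverse to each other, and values multiply. This proves (1).

Cutting at $g$ also partitions the unmarked leaves, which proves the claim about variables. Finally, the three masses are $W-W_g$, $W_{g_1}$ and $W_{g_2}$, each at most $W/2$. ∎

## B Missing Proofs in Section 4

### B.1 Proof of Lemma 4.3

If $A\subseteq B$, then $U(A)\subseteq U(B)$. If $A$ and $B$ are disjoint, then $U(A)$ and $U(B)$ are disjoint and no edge joins them. Indeed, suppose $v\in U(A)$ and $u\in U(B)$ are adjacent. Since $X_u\notin A$, we get $X_{uv}\in A$. By symmetry $X_{uv}\in B$, a contradiction.

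We prove the following by induction on the tree. If a node $g$ has scope $A$ and its subtree has $\ell_g$ leaves, then $f_g$ is a sum of at most $\ell_g$ terms. Each term is a product of nonnegative functions on the parts of some partition $\mathcal A$ of $A$ with
$$\Bigl|U(A)\setminus\bigcup_{B\in\mathcal A}U(B)\Bigr|\ge\mathrm{td}(G[U(A)])-1.\tag{3}$$

At a leaf, $|U(A)|\le1$, so the one-part partition works. At a sum node, all children have scope $A$, and we collect their terms multiplied by the edge weights.

At a product node, let the children have scopes $A_1,\dots,A_r$, and put $S=U(A)\setminus\bigcup_iU(A_i)$. The sets $U(A_i)$ are disjoint and no edge joins two of them, so
$$\mathrm{td}(G[U(A)])\le|S|+\max_i\mathrm{td}(G[U(A_i)]).$$
Say the maximum is attained at $i=1$. Expand the first child by induction, and keep each other child as a single factor. A term of the first child with partition $\mathcal A_1$ gives a term with partition $\mathcal A_1\cup\{A_2,\dots,A_r\}$. For this partition, the set on the left of (3) is the disjoint union of $S$ and $U(A_1)\setminus\bigcup_{B\in\mathcal A_1}U(B)$. Hence (3) holds.

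At the root, $U(\mathbf X)=V$. Normalizing the terms proves the lemma. ∎

### B.2 Proof of Lemma 4.4

Let $R=R(\mathcal A)$, and let $\beta$ be the sum to be bounded. We may assume $\beta>0$. Define the distribution $\pi=P_G^{1/4}Q^{3/4}/\beta$, which is supported on solutions of (2). With $D$ denoting Kullback–Leibler divergence, direct substitution gives
$$-4\log\beta=D(\pi\|P_G)+3D(\pi\|Q).\tag{4}$$

Below, entropy $\mathbb H$ and mutual information $\mathbb I$ are taken under $\pi$, and $X_S=(X_v)_{v\in S}$ for $S\subseteq V$. The vertex variables determine $\mathbf X$, so
$$D(\pi\|P_G)=|V|-\mathbb H(X_V)\ge|R|-\mathbb H(X_R).\tag{5}$$
Since $Q$ is a product and cross-entropy is at least entropy, every ordering $A_1,\dots,A_m$ of the parts satisfies
$$D(\pi\|Q)\ge\sum_i\mathbb H(A_i)-\mathbb H(\mathbf X)=\sum_i\mathbb I(A_i\,;A_1,\dots,A_{i-1}).\tag{6}$$

For each $v\in R$, fix a neighbor $u$ such that neither $X_u$ nor $X_{uv}$ lies in the part of $X_v$. Call $v$ *late* if the part of $X_v$ comes after the parts of both these variables. Let $R'$ be the set of late vertices, and let $R'_i=\{v\in R':X_v\in A_i\}$.

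The tuple $X_{R'_i}$ is a function of $A_i$. By (2), it is also a function of $A_1,\dots,A_{i-1}$. So the $i$th term of (6) is at least $\mathbb H(X_{R'_i})$, and subadditivity gives $D(\pi\|Q)\ge\mathbb H(X_{R'})$.

Now order the parts uniformly at random. Each $v\in R$ is late with probability at least $1/3$. We finish with the usual proof of Shearer's inequality [1]. For a fixed linear order on $R$, the chain rule and the fact that conditioning reduces entropy give
$$\mathbb H(X_{R'})\ge\sum_{v\in R'}\mathbb H\bigl(X_v\mid X_{\{z\in R:\,z<v\}}\bigr).$$
The expectation of the right side is at least $\mathbb H(X_R)/3$. Hence $3D(\pi\|Q)\ge\mathbb H(X_R)$. Together with (4) and (5), this gives $-4\log\beta\ge|R|$. ∎

### B.3 Proof of Lemma 4.5

Draw $\lceil2qk^2\rceil\le3qk^2$ ordered pairs of vertices independently and uniformly. Use them as edges, discarding loops and repetitions. Two fixed disjoint sets of size at least $q/k$ receive no joining edge with probability at most $(1-k^{-2})^{2qk^2}\le e^{-2q}$. There are at most $3^q$ pairs of disjoint sets, and $3^qe^{-2q}<1$. ∎

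### B.4 Proof of Proposition 4.6

Charge each edge between two blocks to the deeper block. The number of variables is then at most
$$\sum_{j=0}^L2^j\bigl(2q+3qk_j^2\bigr)=O\Bigl(q2^L\sum_{j=0}^L2^{-(L-j)/2}\Bigr)=O(q2^L).$$

For $|t|=j$ and $a\in\{0,1\}^{q_j}$, we build a node $F_{t,a}$ whose scope is the set of variables of the subgraph induced on $V_t$. It equals one if (2) holds inside $V_t$ and $X_{(t,i)}=a_i$ for all $i$. It equals zero otherwise. We work upward from depth $L$.

Let $M_{t,a}$ be the product of at most $q^2$ indicators that fixes the vertex variables of $K_t$ to $a$, and the edge variables inside $K_t$ to the values given by (2). At depth $L$, set $F_{t,a}=M_{t,a}$.

Suppose the nodes $F_{t,a}$ have been built for a string $t$ of length $j\ge1$. Let $Y_i$ be the variable of the edge joining $(t,i)$ to the parent block, with indicators $y_i$ and $\bar y_i$. With $e_i$ the $i$th unit vector, define
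$$F^0_{t,a}=F_{t,a},\qquad F^i_{t,a}=\bar y_i\,F^{i-1}_{t,a}+y_i\,F^{i-1}_{t,a\oplus e_i}\quad(1\le i\le q_j).$$
Then $F^{q_j}_{t,a}$ tests that (2) holds inside $V_t$ and that $X_{(t,i)}\oplus Y_i=a_i$ for all $i$. For $|t|=j<L$ we may therefore set
$$F_{t,a}=M_{t,a}\cdot F^{q_{j+1}}_{t0,a'}\cdot F^{q_{j+1}}_{t1,a'},$$
where $a'$ consists of the first $q_{j+1}$ bits of $a$. The root is $\sum_aF_{t,a}$ for the empty string $t$. It computes the indicator function of (2).

The circuit is smooth and decomposable by construction. The children of each sum require different values of $Y_i$ or of the top block, so it is deterministic. Scopes do not depend on $a$, so bracketing the products in the same way for every $a$ makes it structured-decomposable. A block at depth $j$ contributes size $O(q^22^{q-j})$, and there are $2^j$ such blocks. The total size is $O((L+1)q^22^q)=O(q^32^q)$. ∎

### B.5 Proof of Proposition 4.7

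The argument can be read as an evader's strategy in the search game for treedepth [3]. The evader waits in a block until the deleted vertices in and below it become too numerous, and then moves to the less damaged child block.

Write $G=G_{q,L}$ and $w_j=q_j-3\eta_j-1$. Since $q_j\ge10$ and $k_j\ge30$, we have $0.8\,q_j\le w_j\le q_j$. The definitions give
$$w_j/2\le w_{j+1}\le w_j,\qquad\eta_{j+1}\le2\eta_j,\qquad\sum_{j=0}^L\eta_j\le\frac{q}{30(1-2^{-1/4})}\le\frac q4.\tag{7}$$

**Large components of blocks.** For $S\subseteq V(G)$, let $c_S(t)=|S\cap K_t|$. Suppose $|t|=j$ and $c_S(t)<w_j$, so that $|K_t\setminus S|>3\eta_j$. Whenever the components of $G[K_t\setminus S]$ are divided into two groups, one group has fewer than $\eta_j$ vertices, by Lemma 4.5.

If every component had fewer than $\eta_j$ vertices, some union of components would have size in $[\eta_j,2\eta_j)$. Its complement would have size greater than $\eta_j$, which is impossible. So there is a unique component $\Gamma_S(t)$ with at least $\eta_j$ vertices, and it misses fewer than $\eta_j$ vertices of $K_t\setminus S$. By uniqueness, $\Gamma_{S'}(t)\subseteq\Gamma_S(t)$ whenever $S'\supseteq S$ and $c_{S'}(t)<w_j$.

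Now let $t'$ be a child of $t$. Suppose $\Gamma_S(t)$ and $\Gamma_S(t')$ are both defined and
$$c_S(t)+c_S(t')<w_j.\tag{8}$$
The two blocks are joined by a matching of $q_{j+1}$ edges. The number of these edges with an endpoint outside $\Gamma_S(t)\cup\Gamma_S(t')$ is less than
$$w_j+\eta_j+\eta_{j+1}\le w_j+3\eta_j=q_{j+1}.$$
So under (8), $\Gamma_S(t)$ and $\Gamma_S(t')$ lie in the same component of $G-S$.

**The potential.** Define $\kappa_S(t)=c_S(t)/w_L$ for $|t|=L$, and
$$\kappa_S(t)=\frac{c_S(t)}{w_j}+\frac{\kappa_S(t0)+\kappa_S(t1)}2\qquad\text{for }|t|=j<L.$$
A vertex of $S$ in a block $i$ levels below $t$ contributes $1/(2^iw_{j+i})$ to $\kappa_S(t)$. By (7), this is at most $1/w_j$. In particular,
$$|S\cap V_t|\ge w_j\,\kappa_S(t).\tag{9}$$
If $\kappa_S(t)<1$, then $c_S(t)<w_j$, so $\Gamma_S(t)$ is defined.

**Claim.** *Let $|t|=j$ and $\kappa_S(t)<1$. Let $C$ be the component of $G-S$ that contains $\Gamma_S(t)$. Then*
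$$|S\cap V_t|+\mathrm{td}(C)\ge\sum_{i=j+1}^L(w_i-1).$$

We use induction on $|V(G)\setminus S|+L-j$. The claim is trivial for $j=L$. For $j<L$, choose $v\in C$ with $\mathrm{td}(C)=1+\mathrm{td}(C-v)$, and let $S'=S\cup\{v\}$.

**Case I: $\kappa_{S'}(t)<1$.** The component $C'$ of $G-S'$ that contains $\Gamma_{S'}(t)$ is a subgraph of $C-v$. Hence
$$|S\cap V_t|+\mathrm{td}(C)\ge|S'\cap V_t|+\mathrm{td}(C'),$$
and the induction hypothesis for $(S',t)$ applies.

**Case II: $\kappa_{S'}(t)\ge1$.** One vertex contributes at most $1/w_j$, so $\kappa_S(t)\ge1-1/w_j$. Name the children of $t$ so that $\kappa_S(t')\le\kappa_S(t'')$. Then
$$\frac{c_S(t)}{w_j}+\kappa_S(t')\ \le\ \kappa_S(t)\ \le\ \frac{c_S(t)}{w_j}+\kappa_S(t'').$$

The left inequality gives $\kappa_S(t')<1$. It also gives (8), because $\kappa_S(t')\ge c_S(t')/w_{j+1}\ge c_S(t')/w_j$. Thus $\Gamma_S(t')\subseteq C$.

The right inequality, with (7) and (9), gives
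$$|S\cap V_t|-|S\cap V_{t'}|=c_S(t)+|S\cap V_{t''}|\ge w_{j+1}\Bigl(\frac{c_S(t)}{w_j}+\kappa_S(t'')\Bigr)\ge w_{j+1}\Bigl(1-\frac1{w_j}\Bigr)\ge w_{j+1}-1.$$
Adding this to the induction hypothesis for $(S,t')$ proves the claim.

Finally, apply the claim with $S=\emptyset$ and $t$ the empty string. Using (7) and $L\le q$,
$$\mathrm{td}(G)\ge\sum_{j=1}^L\bigl(q-j-2-3\eta_j\bigr)\ge qL-\frac{L^2}2-\frac{5L}2-\frac{3q}4\ge qL-\frac{L^2}2-4q.\qquad∎$$
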